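# Differentially Private Competitive Equilibria for Airspace Markets with Artificial Currency

Claude

*Autonomous unpublished manuscript*

## Abstract

Maheshwari et al. (2024) propose to allocate airspace through repeated auctions in an artificial currency, aiming at a competitive equilibrium that keeps valuations private. Their procedure has no proven guarantee of privacy, convergence, or market clearing. We give a mechanism with all three, and determine up to logarithmic factors how much capacity privacy costs in the worst case.

We assume that each of the $n$ vehicles has a private type from a finite public set $\Theta$, that budgets include an arbitrarily small random allowance, and that a trusted aggregator compares noisy sums with thresholds. Budgets may bind and complementarities are unrestricted. Let $b=\ln(n|\Theta|)$. The mechanism is $(\varepsilon,\delta)$-jointly differentially private over the whole sequence of auctions, and every vehicle receives an exactly optimal affordable option. With high probability no capacity is exceeded, and every priced resource of capacity $\ell$ has at most $\tilde O(\sqrt{\ell/\varepsilon}\;b^{1/4})$ idle units. Apart from $b$, the sizes of the network, fleet and horizon enter only through logarithms. The mechanism uses polynomially many price rounds, each of which solves a possibly hard equilibrium problem on public data.

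A lower bound shows that this idle capacity is optimal up to logarithmic factors for polynomially small $\delta$. For $\delta=0$, capacity linear in the number of resources can be necessary even when every route uses at most three of them.

## 1 Introduction

In Advanced Air Mobility (AAM), a service provider (SP) must divide congested airspace among vehicles that arrive on demand. Operators do not want to reveal what a flight or a delay is worth to them. Maheshwari et al. (2024) model this as a market for the edges of a time-extended graph, in which vehicles buy routes with air-credits in a sequence of auctions. Their target is a competitive equilibrium: each vehicle obtains its best affordable route, capacities are respected, and only full edges carry a price.

Their algorithm never transmits a valuation. It does send the SP each vehicle's exact demand in every iteration, and these demands are deterministic functions of the valuations. Its convergence and its clearing error after rounding are evaluated experimentally. This leaves the following question.

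> Can an SP reach an approximate competitive equilibrium while provably learning almost nothing about any one vehicle, and how much airspace must stay idle as a result?

The standard private allocation methods use either an ascending auction or a convex program. Neither is available here. The edges of a route are complements, and with binding budgets, equilibrium is in general a nonconvex fixed-point problem. A private search over a grid of price vectors has error proportional to the number $m$ of edges. In a time-extended graph, $m$ is the number of sectors times the number of time steps, up to a constant, and far exceeds the capacity of any sector.

We show that the relevant quantity is the length of a vehicle's private description, $b=\ln(n|\Theta|)$. Our results hold in the model of Section 2, which has finitely many types, small random allowances and a trusted aggregator.

1. **A private equilibrium mechanism (Theorem 5.3).** One privacy budget $(\varepsilon,\delta)$ covers all $I$ auctions, for arbitrary arrivals and any amount of rebidding. Allocations are integral and individually optimal. With high probability they are feasible and leave at most $\tilde O(\sqrt{\ell_e/\varepsilon}\,b^{1/4})$ idle units on every priced edge $e$. The total number of price rounds is at most $I+\varepsilon n\sqrt b$.
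2. **A matching lower bound (Theorem 6.1).** For polynomially small $\delta$, no jointly private mechanism improves this worst-case bound by more than logarithmic factors, wherever the bound is below $\ell_e$.
3. **An obstruction for pure privacy (Theorem 6.2).** If $\delta=0$, filling priced edges beyond 96% can require capacity $\Omega(m/\varepsilon)$, even when each route has at most three constrained edges. The construction uses long menus and binding budgets.

Thus capacity $\tilde O(\sqrt b/\varepsilon)$ suffices to fill every priced edge to 99%. Suppose that a type consists of an arrival time, a constant number of routes from a polynomial-size catalog, and a few numbers of logarithmic precision. Then $b$ is logarithmic, and **polylogarithmic capacity suffices, however long the routes are**.

### 1.1 Related Works

Su et al. (2024) study truthful vertiport auctions, and Kim et al. (2026) study credit-based slot exchange. Artificial-currency markets for bundles were developed by Budish (2011). Nguyen, Teytelboym and Vardi (2025) prove that continuous random budgets give an equilibrium in expectation. Our Proposition 4.1 is a variant of that result with ties and savings. They obtain incentive guarantees in large markets by rounding the histogram of types. Their online mechanism (2023) assumes random arrivals and capacities at least linear in $|\Theta|$. Our capacity requirement grows essentially as $\sqrt{\log|\Theta|}$, with a different incentive guarantee.

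Joint differential privacy is due to Kearns et al. (2014), who also exploit bounded type spaces to compute correlated equilibria. Hsu et al. (2014) privately compute Walrasian prices for gross substitutes with money, using polylogarithmic supply, and ask about more general valuations. Hsu et al. (2016) treat convex programs, including allocation of small bundles with small average supply violation. Huang and Zhu (2018, 2019) show that supply $\tilde\Theta(\sqrt m/\varepsilon)$ is necessary and sufficient for general private packing at constant accuracy. These algorithms are computationally efficient, but they do not produce equilibria with binding budgets. We know of no earlier private mechanism for budgets and complementarities whose capacity requirement is polylogarithmic in both $m$ and $|\Theta|$.

Our techniques draw on several sources.

- Alternating between a learned market and its equilibrium appears in preference elicitation (Lahaie and Parkes, 2004).
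- Our learner is a form of private multiplicative weights (Hardt and Rothblum, 2010), with individual privacy charging (Kaplan, Mansour and Stemmer, 2021; Cohen and Lyu, 2023).
- The closest technique is that of Ghazi et al. (2025), who combine these tools with $O(\log n)$ peeling stages to obtain relative error on a fixed query family. Their additive error is proportional to the logarithm of the family's size, which for a grid of price vectors is at least of order $m$. We run the stages concurrently so that queries can be adaptive.
- Nikolov and Tang (2026) use concurrent layers of subspaces for adaptive queries, and Huang and Zhu (2019) vary noise with step size.

### 1.2 Organization

Section 2 gives the model and Section 3 outlines the mechanism. Section 4 treats a known population. Section 5 presents the private mechanism, and Section 6 the lower bounds. Sections 7 and 8 discuss limitations and conclude. All proofs are in Appendix A.

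## 2 Model of the Airspace Market

Let $\mathcal E$ be the set of $m$ capacity-constrained edges of a time-extended graph, with integer capacities $\ell_e\ge1$. All other edges are free. Let $\mathcal S$ be the finite set of routes, together with the option $\varnothing$ of not flying. For $p\in\mathbb R^{\mathcal E}$ write $p(s)=\sum_{e\in s\cap\mathcal E}p_e$.

There are $n\ge2$ vehicles and $I$ consecutive auctions. In each auction a vehicle has a *request* $(M,v,\kappa,w)$. It consists of a menu $M\subseteq\mathcal S$ containing $\varnothing$, values $(v_s)_{s\in M}$, a value $\kappa\ge0$ per saved credit, and a budget $w$. At prices $p\ge0$ the vehicle solves

$$\max\{\,v_s+\kappa\,(w-p(s))\;:\;s\in M,\ p(s)\le w\,\}.\tag{IOP}$$

This is the individual problem of Maheshwari et al., with $\kappa$ the ratio of value to price of their outside option. A vehicle that is absent from an auction has $M=\{\varnothing\}$.

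The budget is a nonnegative base budget plus a fresh independent *allowance*, uniform on $[0,\beta]$. Any $\beta>0$ will do, and no bound depends on it. The case study of Maheshwari et al. also draws budgets at random. All budgets are less than a public number $\bar p$.

A *type* is a measurable rule that gives a vehicle's menu, values, $\kappa$ and base budget in each auction. The rule may depend on earlier prices and on the vehicle's own earlier allowances and routes. This covers arrival times, rebidding and carried-over credits. We assume that no vehicle can be assigned the same edge of $\mathcal E$ twice, which is automatic if its flights do not overlap in time.

The type profile $D=(\theta_1,\dots,\theta_n)\in\Theta^n$ is arbitrary and private. The finite set $\Theta$ and the number $n$ are public, and $b=\ln(n|\Theta|)$. An upper bound on $n$ suffices, by padding with vehicles that never arrive. If the menus are public and only valuations are secret, $\Theta$ can be the union of the vehicles' individual type sets. Then $b$ is at most $2\ln n$ plus the number of secret bits per vehicle.

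Let $X_e^i$ be the number of vehicles assigned edge $e$ in auctions $1,\dots,i$.

**Definition 2.1.** Prices $p^1,\dots,p^I\ge0$ and integral assignments form a *$\Delta$-competitive equilibrium*, where $\Delta=(\Delta_e)_{e\in\mathcal E}$, if in every auction $i$:

- (i) every vehicle's assignment solves (IOP) at $p^i$;
- (ii) $X_e^i\le\ell_e$ for every $e$;
- (iii) $p_e^i>0$ implies $X_e^i\ge\ell_e-\Delta_e$.

For $\Delta=0$, each auction is at a competitive equilibrium for the capacity left by earlier auctions.

**Definition 2.2.** Let $V_{-u}(D)$ consist of everything the SP observes, together with the random draws and assignments of all vehicles other than $u$. A mechanism is *$(\varepsilon,\delta)$-jointly differentially private* (JDP) if, for all $D,D'$ differing only in $\theta_u$ and all events $B$,

$$\Pr[V_{-u}(D)\in B]\le e^{\varepsilon}\Pr[V_{-u}(D')\in B]+\delta .$$

This protects a vehicle against a coalition of the SP and all other operators.

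As in Maheshwari et al., each vehicle bids through a proxy that knows its type. The SP hears from the proxies only through a trusted *aggregator*. The aggregator receives a number in $[0,1]$ from each proxy and reveals one bit, the result of comparing a noisy sum with a public threshold.

## 3 High-level Overview of the Mechanism

The SP maintains a public synthetic population, that is, a weight for every type. In each round it computes an equilibrium of that population. It then asks the aggregator whether the real population would load each edge similarly at those prices. If so, the prices are posted. If not, the discrepancy tells the SP how to correct the weights.

The prices need not approach an equilibrium from one round to the next. Progress is measured by how well the weights describe the real fleet, and this is why no convexity or substitutability is needed.

There can be very many corrections, so we cannot charge every vehicle for each one. A vehicle's privacy loss is governed by the corrections to which it contributes. The average vehicle contributes little, but some may contribute a great deal. We therefore give each type a public *meter*. When the meter fills, the type moves to the next *level*, and the levels are tested separately. At most half of the vehicles that enter a level ever leave it. So $O(\log n)$ levels suffice, and no vehicle has to be dropped.

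## 4 Equilibrium of a Known Population

A *signal* $\sigma=(p,\pi)$ consists of prices and a lottery $\pi$ over linear orders of $\mathcal S$. Given a signal, each vehicle draws its allowance and, independently, an order from $\pi$. It takes the first solution of (IOP) in that order. The order only breaks ties.

Fix the signals of auctions $1,\dots,i-1$. Let $a_e(\theta)$ be the probability that a vehicle of type $\theta$ was assigned $e$ in those auctions. Let $x_e^\sigma(\theta)$ be the probability that it is assigned $e$ in auction $i$ under $\sigma$. Both probabilities are over all of the vehicle's own draws, past and present. They are therefore public functions of $\theta$, and $a_e+x_e^\sigma\le1$.

For $f:\Theta\to[0,1]$ and weights $\mu:\Theta\to\mathbb R_{\ge0}$, write

$$f(D)=\sum_{u}f(\theta_u),\qquad f(\mu)=\sum_\theta\mu(\theta)f(\theta).$$

**Proposition 4.1.** Fix weights $\mu$, a set of closed edges, and a supply $y_e\ge0$ for each other edge. There is a signal $\sigma$ with $p_e=\bar p$ on the closed edges such that, on every other edge, $x_e^\sigma(\mu)\le y_e$, with equality if $p_e>0$.

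The proof, in Appendix A.1, applies Kakutani's theorem. We fix a deterministic rule for selecting such a signal.

## 5 Algorithmic Design without Access to Types

Let $\varepsilon\in(0,1]$ and $\delta,\gamma\in(0,\frac12]$, where $\gamma$ is the failure probability. Define

$$J=\lfloor\log_2n\rfloor+1,\qquad L=\ln\frac{8Jm(I+2nb)}{\gamma},$$

$$A=\frac{13L}{\varepsilon}\Big(\sqrt{Jb\ln\tfrac1\delta}+\ln\tfrac1\delta\Big),\qquad \Lambda=JA,$$

$$r(y)=\sqrt{\Lambda(y+4\Lambda)},\qquad c_e=\ell_e-7r(\ell_e).$$

Note that $\Lambda\ge A\ge18L>1$. Also $\Lambda=\tilde O(\sqrt b/\varepsilon)$, where $\tilde O$ hides factors polylogarithmic in $n,m,I,b,1/\delta$ and $1/\gamma$. The number $c_e$ is the target load of edge $e$.

**Algorithm 1 (private receding-horizon auction).** Give every type weight $\mu(\theta)=1/|\Theta|$, level $j(\theta)=0$ and meter $\chi(\theta)=0$. This public state persists across auctions. In each auction, repeat the following round until a signal is posted.

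1. **Solve.** Close each edge with $a_e(\mu)\ge c_e$, and give every other edge supply $c_e-a_e(\mu)$. Obtain $\sigma$ from Proposition 4.1, and put $q_e=a_e+x_e^\sigma$.

2. **Test.** Go through all $e\in\mathcal E$, $j\in\{0,\dots,J-1\}$ and $\tau\in\{\pm1\}$ in a fixed order. Put
$$f(\theta)=q_e(\theta)\,\mathbf 1[j(\theta)=j],\qquad \eta=\sqrt{\frac{A}{f(\mu)+4A}},\qquad \rho=\frac A\eta .$$
Proxy $u$ submits $f(\theta_u)$. The aggregator draws a fresh standard logistic variable $\xi$ and reveals only whether
$$\tau\,\big(f(D)-f(\mu)\big)+\frac{\rho}{L}\,\xi>5\rho .$$
If so, the test *fires*. Stop at the first test that fires.

3. **Post.** If no test fires, post $\sigma$. Vehicles make their draws and choose their routes, and the auction ends.

4. **Correct.** Otherwise, use the test that fired to update every type:
$$\mu(\theta)\leftarrow(1+\tau\eta f(\theta))\,\mu(\theta),\qquad \chi(\theta)\leftarrow\chi(\theta)+\eta^2f(\theta).$$
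Each type with $\chi(\theta)\ge6b$ moves up one level. Its meter is reset to $0$ and its weight to $1/|\Theta|$, or to $0$ if its new level is $J$. If more than $2nb/A$ corrections have now been made, abort by posting $\bar p$ on all edges in this and all later auctions.

Vehicles that have not yet arrived contribute zero to every sum, so the algorithm runs online. It always ends within $I+2nb/A$ rounds.

**Proposition 5.1.** The sequence of bits revealed by the aggregator is $(\varepsilon,\delta)$-differentially private as a function of $D$.

**Proposition 5.2.** With probability at least $1-\gamma/2$, the algorithm does not abort, and whenever a signal is posted,

$$|q_e(D)-q_e(\mu)|\le6\,r(q_e(\mu))\qquad\text{for all }e\in\mathcal E .$$

The first proof bounds a moment of the likelihood ratio by the meters. The second uses one potential function per level. Together they give the main result.

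**Theorem 5.3.** In the model of Section 2, Algorithm 1 is $(\varepsilon,\delta)$-JDP and uses at most $I+\varepsilon n\sqrt b$ rounds in total. For every type profile, with probability at least $1-\gamma$, its outcome is a $\Delta$-competitive equilibrium with

$$\Delta_e=15\sqrt{\Lambda\,\ell_e}=\tilde O\big(\sqrt{\ell_e/\varepsilon}\;b^{1/4}\big).$$

In particular, every priced edge with $\ell_e\ge225\Lambda/\alpha^2$ is then filled to at least $(1-\alpha)\ell_e$.

As usual, privacy also limits the gain from manipulation.

**Corollary 5.4.** Let $I=1$. Suppose that a vehicle cannot alter its actual budget and that its utility lies in $[0,V]$. Whatever types the others report, giving its proxy a false type in $\Theta$ raises its expected utility by at most $(2\varepsilon+\delta)V$.

**Remark 5.5.** Safety can be made certain. The trusted party can check the realized loads and abort before any capacity would be exceeded. This changes the outcome with probability at most $\gamma$, so the modified mechanism is $(\varepsilon,\delta+4\gamma)$-JDP.

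**Remark 5.6.** The proofs never use that routes are paths, so they apply to arbitrary bundles. With $\kappa=0$ and equal base budgets, Theorem 5.3 gives a private approximate competitive equilibrium from equal incomes, with a clearing bound for each good. With $\kappa=1$ and large budgets, it gives private approximate Walrasian equilibria without gross substitutes.

## 6 The Capacity Cost of Privacy

Both lower bounds concern a single auction with a common capacity $\ell$ and a common tolerance $\Delta$. They apply to all JDP mechanisms, including centralized ones with unlimited computation. The airspace has only two regions.

**Theorem 6.1.** Let $d\ge81$ and $\ell\ge2$ be integers, let $\varepsilon\in(0,1]$, and let $\delta\le\varepsilon/(4\sqrt d)$. There is a market with $n$ and $m$ polynomial in $d$ and $\ell$, with $b=\Theta(d+\log\ell)$, equal base budgets and one route per menu, for which the following holds. If an $(\varepsilon,\delta)$-JDP mechanism returns a $\Delta$-competitive equilibrium with probability at least $23/24$ on every profile, then

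$$\Delta\ \ge\ \frac1{102}\min\Big\{\ell,\ \sqrt{\ell/\varepsilon}\;d^{1/4}\Big\}.$$

For polynomially small $\delta$, this matches Theorem 5.3 up to logarithmic factors in capacity, description length and $\varepsilon$ simultaneously. The proof uses auxiliary vehicles to measure leftover capacity, an idea from Hsu et al. (2014) and Huang and Zhu (2018). It then combines reconstruction with fingerprinting, following Bun, Ullman and Vadhan (2014).

That construction uses long routes. One might expect short routes to make privacy cheap, since a vehicle then affects only a few loads. Under pure privacy this is false.

**Theorem 6.2.** Let $d,z\ge1$ be integers and let $\beta\le1$. There is a market with $m=7d$ edges of capacity $\ell=25z$, with $b=O(d+\log z)$ and $\kappa=0$, in which every route has at most three constrained edges and the following holds. If an $(\varepsilon,0)$-JDP mechanism returns a $\Delta$-competitive equilibrium, where $\Delta<\ell/25$, with probability at least $1/2$ on every profile, then

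$$\ell\ge(d-1)/\varepsilon .$$

In this market, binding budgets make groups of vehicles act as one-bit memories. Every approximate equilibrium stores the entire secret of one operator, although none of that operator's vehicles flies. With $\delta>0$, Theorem 5.3 handles the same market at capacity $\tilde O(\sqrt d/\varepsilon)$.

## 7 Limitations

- (i) We bound rounds, not running time. The SP stores $|\Theta|$ weights and solves an equilibrium problem in each round. Such problems are PPAD-hard in general, even without privacy (Othman, Papadimitriou and Rubinstein, 2016).
- (ii) The constants are large, and edges with $c_e\le0$ are always closed. The theorem gives no useful guarantee at the single-digit capacities simulated by Maheshwari et al.
- (iii) The aggregator must be trusted or implemented by secure computation. Proxies keep answering after their vehicles are assigned.
- (iv) Joint privacy does not hide what a vehicle's own route and payment reveal to someone who observes them.
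- (v) Vehicles value saved credits at the rate $\kappa$, as in the original model. We do not analyze strategic planning across auctions.

## 8 Conclusions

With finitely many types, random allowances and a trusted aggregator, airspace can be allocated privately at approximately clearing prices, despite budgets, complementarities and dynamic arrivals. For polynomially small $\delta$, the worst-case idle capacity is $\min\{\ell,\sqrt{\ell/\varepsilon}\,b^{1/4}\}$ up to logarithmic factors. It remains open whether, for $\delta>0$, the dependence on $b$ can be improved when routes are short but menus are long.

## References

- Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy* 119(6).
- Bun, M., Steinke, T., Ullman, J. (2017). Make up your mind: The price of online queries in differential privacy. *SODA*.
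- Bun, M., Ullman, J., Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Cohen, E., Lyu, X. (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.
- Dwork, C., Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*.
- Ghazi, B., Guzmán, C., Kamath, P., Knop, A., Kumar, R., Manurangsi, P., Sachdeva, S. (2025). PREM: Privately answering statistical queries with relative error. arXiv:2502.14809.
- Hardt, M., Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Hardt, M., Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Hsu, J., Huang, Z., Roth, A., Roughgarden, T., Wu, Z. S. (2014). Private matchings and allocations. *STOC*. arXiv:1311.2828.
- Hsu, J., Huang, Z., Roth, A., Wu, Z. S. (2016). Jointly private convex programming. *SODA*. arXiv:1411.0998.
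- Huang, Z., Zhu, X. (2018). Near optimal jointly private packing algorithms via dual multiplicative weight update. *SODA*. arXiv:1905.00812.
- Huang, Z., Zhu, X. (2019). Scalable and jointly differentially private packing. arXiv:1905.00767.
- Kaplan, H., Mansour, Y., Stemmer, U. (2021). The sparse vector technique, revisited. *COLT*.
- Kearns, M., Pai, M., Roth, A., Ullman, J. (2014). Mechanism design in large games: Incentives and privacy. *ITCS*. arXiv:1207.4084.
- Kim, J., Su, P.-Y., Mendoza, M. G., Tuck, V. M., Maheshwari, C., Sastry, S. S. (2026). Dynamic auction mechanisms in a closed-credit economy: Sequential slot reallocation in air traffic management. arXiv:2610.22683.
- Lahaie, S., Parkes, D. (2004). Applying learning algorithms to preference elicitation. *EC*.
- Maheshwari, C., Mendoza, M. G., Tuck, V. M., Su, P.-Y., Qin, V. L., Seshia, S. A., Balakrishnan, H., Sastry, S. (2024). Privacy preserving mechanisms for coordinating airspace usage in advanced air mobility. arXiv:2411.03582.
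- Nguyen, T., Teytelboym, A., Vardi, S. (2023). Dynamic combinatorial assignment. arXiv:2303.13967.
- Nguyen, T., Teytelboym, A., Vardi, S. (2025). Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.
- Nikolov, A., Tang, H. (2026). Private online release of adaptive linear queries. arXiv:2611.05602.
- Othman, A., Papadimitriou, C., Rubinstein, A. (2016). The complexity of fairness through equilibrium. *ACM Transactions on Economics and Computation* 4(4).
- Su, P.-Y., Maheshwari, C., Tuck, V., Sastry, S. (2024). Incentive-compatible vertiport reservation in advanced air mobility: An auction-based approach. arXiv:2403.18166.

## Appendix A Proofs of the Results

### A.1 Proof of Proposition 4.1

Let $\nu$ be the finite measure on requests obtained by mixing, with weights $\mu$, the laws of the types' requests in the current auction. The fresh allowance ensures that $\nu\{w=t\}=0$ for every real $t$.

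Let $\mathrm{Opt}(\omega,p)$ be the solution set of (IOP) for request $\omega$. It is nonempty because $\varnothing$ is affordable. Let $\mathcal D(p)$ be the set of demand vectors $(x_e^{(p,\pi)}(\mu))_e$ as $\pi$ varies. This is a nonempty polytope. For $z\in\mathbb R^{\mathcal E}$, its support function is

$$H(p,z)=\max_{x\in\mathcal D(p)}z\cdot x=\int\max_{s\in\mathrm{Opt}(\omega,p)}z(s)\,d\nu(\omega),$$

since ordering $\mathcal S$ by decreasing $z(s)$ attains the inner maximum for all $\omega$ at once.

Let $p^k\to p$. For $\nu$-almost every $\omega$, the budget differs from all the numbers $p(s)$. For such $\omega$ and large $k$, the affordable sets at $p^k$ and $p$ coincide, and strictly suboptimal options remain strictly suboptimal. Hence $\mathrm{Opt}(\omega,p^k)\subseteq\mathrm{Opt}(\omega,p)$ eventually. The reverse Fatou lemma gives $\limsup_kH(p^k,z)\le H(p,z)$ for every $z$. Therefore $\mathcal D$ has a closed graph.

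Let $\mathcal P$ be the set of $p\in[0,\bar p]^{\mathcal E}$ that equal $\bar p$ on closed edges. By Kakutani's theorem, the correspondence

$$(p,x)\mapsto\Big(\arg\max_{p'\in\mathcal P}\sum_{e\text{ open}}p'_e(x_e-y_e)\Big)\times\mathcal D(p)$$

has a fixed point in $\mathcal P\times[0,\|\mu\|_1]^{\mathcal E}$. Consider an open edge at this fixed point. If $x_e>y_e$, then $p_e=\bar p$, which nobody can afford, so $x_e=0$, a contradiction. If $x_e<y_e$, then $p_e=0$. Any $\pi$ that generates $x$ completes the signal. ∎

### A.2 Proof of Proposition 5.1

Let $D'$ be obtained from $D$ by changing one type from $\theta$ to $\theta'$. Let $P$ and $P'$ be the corresponding laws of the bit sequence $Y=(Y_1,Y_2,\dots)$, where $1$ means that the test fires. This sequence has bounded length, and the earlier bits determine the next test.

Under $P$, a test fires with probability $\psi=e^a/(1+e^a)$, where

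$$a=L\big(\tau(f(D)-f(\mu))/\rho-5\big).$$

Under $P'$, the number $a$ is replaced by $a+h$, where $h=\tau L(f(\theta')-f(\theta))/\rho$. Put $t=2\ln(1/\delta)/\varepsilon\ge1$. Since $\rho\ge2A$, we have $t|h|\le1/13$.

**One test.** The likelihood ratio of outcome $y\in\{0,1\}$ is $R(y)=e^{-hy}(1+\psi(e^h-1))$. Therefore

$$\begin{aligned}\mathbb E_P\big[R(y)^te^{-3t^2h^2y}\big]&=(1+\psi(e^h-1))^t\big(1+\psi(e^{-th-3t^2h^2}-1)\big)\\&\le\exp\Big(\psi\big[t(e^h-1)+e^{-th-3t^2h^2}-1\big]\Big).\end{aligned}$$

Using $e^x-1\le x+x^2$ for $|x|\le1$, the square bracket is at most

$$th^2-3t^2h^2+t^2h^2(1+3/13)^2\le0.$$

Applying this bound successively to all tests gives

$$\mathbb E_P\Big[\Big(\frac{P(Y)}{P'(Y)}\Big)^t\exp\Big(-3t^2\sum_kh_k^2Y_k\Big)\Big]\le1.\tag{1}$$

**The meters.** Since $f$ takes values in $[0,1]$,

$$h^2\le (L/A)^2\,\eta^2\,\big(f(\theta)+f(\theta')\big).$$

Along any bit sequence, a type accumulates at most $6b+\frac14\le7b$ on its meter at each of the levels $0,\dots,J-1$. At level $J$ it has $f=0$. Hence $\sum_kh_k^2Y_k\le14Jb(L/A)^2$ always. By the choice of $A$,

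$$3t^2\sum_kh_k^2Y_k\le\tfrac{168}{169}\ln\tfrac1\delta .$$

So (1) yields $\mathbb E_P[(P(Y)/P'(Y))^t]\le1/\delta$. By Markov's inequality, the likelihood ratio exceeds $e^\varepsilon$ with $P$-probability at most $e^{-t\varepsilon}/\delta=\delta$. Thus $P(B)\le e^\varepsilon P'(B)+\delta$ for every event $B$. ∎

### A.3 Proof of Proposition 5.2

There are at most $2Jm(I+2nb)$ tests, and $\Pr[|\xi|>L]\le2e^{-L}$. So with probability at least $1-\gamma/2$, every test has $|\xi|\le L$. Fix such a run. Write $g=\tau(f(D)-f(\mu))$ for the gap of a test. A test that fires has $g\ge4\rho$, and a test that does not fire has $g\le6\rho$.

**A potential for each level.** Let $U_j$ be the set of vehicles whose types reach level $j$ at some time in the run, and let $n_j=|U_j|$. For $j<J$, define auxiliary weights $\mu_j$ on all of $\Theta$. They start at $1/|\Theta|$, are multiplied by $1+\tau\eta f$ at each level-$j$ correction, and are never reset.

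A level-$j$ test has $f=0$ outside level $j$. Hence $\mu_j=\mu$ on the types currently at level $j$. For such a test it follows that $f(\mu_j)=f(\mu)$ and $f(D)=\sum_{u\in U_j}f(\theta_u)$. Define

$$\Psi_j=\sum_{u\in U_j}\ln\mu_j(\theta_u)-\|\mu_j\|_1 .$$

Initially $\Psi_j=-n_j\ln|\Theta|-1$. If $n_j\ge1$, then at all times

$$\Psi_j\le n_j\ln\|\mu_j\|_1-\|\mu_j\|_1\le n_j\ln n_j-n_j .$$

So the total increase of $\Psi_j$ is at most $n_jb$. If $n_j=0$, the total increase is at most $1$.

**One correction.** We have $\eta\le\frac12$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. A level-$j$ correction therefore increases $\Psi_j$ by at least $\eta g-\eta^2f(D)$.

Moreover $\eta g\ge4A$, $\eta^2f(\mu)\le A$ and $f(D)\le f(\mu)+g$. These give

$$\eta^2f(D)\le A+\tfrac12\eta g\le\tfrac34\eta g .$$

The increase is thus at least

$$\tfrac14\eta g\ \ge\ \max\big\{A,\ \tfrac13\eta^2f(D)\big\}.\tag{2}$$

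Since $A>1$, a level with $n_j=0$ has no corrections.

**The levels shrink.** By (2), the sum of $\eta^2f(D)$ over the level-$j$ corrections is at most $3n_jb$. Each vehicle in $U_{j+1}$ contributes at least $6b$ to this sum. Hence $n_{j+1}\le n_j/2$, and $n_J\le n2^{-J}<1$. So no real vehicle reaches level $J$.

Also by (2), the number of corrections is at most $\sum_jn_jb/A\le2nb/A$. So the run does not abort.

**Accuracy.** Suppose a signal is posted. Let $y_j$ be the contribution of level $j$ to $q_e(\mu)$. No test fired in this round, and level $J$ has neither vehicles nor weight. By Cauchy–Schwarz,

$$|q_e(D)-q_e(\mu)|\le\sum_{j<J}6\sqrt{A(y_j+4A)}\le6\sqrt{JA\,(q_e(\mu)+4JA)}=6r(q_e(\mu)).\qquad∎$$

### A.4 Proofs of Theorem 5.3 and Corollary 5.4

**Privacy, rounds and optimality.** The SP's view is a function of the bits. The proxies' submissions do not depend on the realized allowances or orders, so those draws can be generated from private seeds independent of the bits. Each vehicle's assignments are functions of the bits, its own type and its own seed. Hence $V_{-u}$ is a post-processing of the bits that does not involve $\theta_u$. Proposition 5.1 gives JDP. This is the billboard argument of Hsu et al. (2014).

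The round bound follows from $A\ge2\sqrt b/\varepsilon$. Condition (i) of Definition 2.1 holds by construction.

**Realized loads.** Condition on aggregator noise for which the conclusion of Proposition 5.2 holds. This fixes all signals. Fix $i$ and $e$, and let $y=q_e(\mu)$ and $F=q_e(D)$ at the moment auction $i$ is posted.

Then $X_e^i$ is a sum of independent indicators with mean $F$. Bernstein's inequality gives $|X_e^i-F|\le\sqrt{2FL}+L$, except with probability $2e^{-L}$. The union over all $i$ and $e$ has probability at most $\gamma/2$.

We have $2\Lambda\le r(y)\le(y+4\Lambda)/2$, so $F\le y+6r(y)\le4(y+4\Lambda)$. Since $L\le\Lambda/18$, it follows that $\sqrt{2FL}+L\le(\frac23+\frac1{36})r(y)$. Thus, with overall probability at least $1-\gamma$,

$$|X_e^i-y|\le7r(y)\qquad\text{for all }i,e.\tag{3}$$

**Feasibility.** If $e$ is open in auction $i$, then $y\le c_e\le\ell_e$. So (3) gives $X_e^i\le c_e+7r(\ell_e)=\ell_e$. If $e$ is closed, nobody can afford it, and $X_e^i=X_e^{i-1}$. Condition (ii) follows by induction from $X_e^0=0$.

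**Clearing.** Suppose $p_e^i>0$. Whether $e$ is open or closed, $y\ge c_e$. We claim that $X_e^i\ge\ell_e-14r(\ell_e)$. This is trivial if $c_e\le0$, so assume $c_e>0$.

If $y\le\ell_e$, then (3) gives $X_e^i\ge c_e-7r(\ell_e)$, as claimed. If $y>\ell_e$, then since $r(y)/y$ is decreasing,

$$X_e^i\ge y\Big(1-\frac{7r(y)}{y}\Big)\ge\ell_e\Big(1-\frac{7r(\ell_e)}{\ell_e}\Big)=c_e .$$

The idle capacity is therefore at most $\min\{\ell_e,14r(\ell_e)\}$. The first term is at most $15\sqrt{\Lambda\ell_e}$ when $\ell_e\le225\Lambda$, and the second is at most $15\sqrt{\Lambda\ell_e}$ otherwise. This proves the theorem. ∎

**Incentives.** Let $W(p)\in[0,V]$ be the optimal value of the vehicle's true (IOP), averaged over its allowance. Truthful reporting earns $\mathbb E_P[W]$. A false report changes the law of the prices from $P$ to $P'$ and earns at most

$$\mathbb E_{P'}[W]\le e^\varepsilon\,\mathbb E_P[W]+\delta V\le\mathbb E_P[W]+(2\varepsilon+\delta)V.\qquad∎$$

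### A.5 Proof of Theorem 6.1

**Realizing bundles as routes.** Take two adjacent regions, a hub and a sector. Constrain only the arrival edges of the sector at times $2,4,\dots,2m$. For any subset of these edges, there is a route that visits the sector at exactly those times and otherwise stays at the hub. We may therefore specify routes as subsets of $\mathcal E$, here and in A.6.

**The market.** Let

$$n_0=\min\big\{\lfloor\sqrt d/(9\varepsilon)\rfloor,\ \lfloor\ell/2\rfloor\big\}\ge1 .$$

Let $G$ be the largest power of two with $Gn_0\le\ell/2$, so that $Gn_0>\ell/4$. Let $H$ be a $G\times G$ Hadamard matrix. The edges are the pairs $(a,j)\in[G]\times[d]$, so $m=Gd$. All vehicles have $\kappa=1$, $v_\varnothing=0$ and base budget $m+1$.

- Each group $g\in[G]$ contains $n_0$ *secret vehicles*. Such a vehicle $u$ holds a vector $x_u\in\{\pm1\}^d$. It has value $m+1$ for the route $\{(a,j):H_{ag}x_{uj}=1\}$.
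- Each edge has $\ell+1$ *probes*, which have value $1$ for the route consisting of that edge alone.

There are at most $G2^d+Gd$ types and at least $2^d$, so the sizes are as stated. We may assume $\Delta<\ell/2$.

**Equilibria reveal group averages.** Consider a $\Delta$-competitive equilibrium. Every edge is priced, since otherwise all $\ell+1$ of its probes would fly. Its load therefore exceeds $\ell/2$. So some probe flies, and the price is at most $1$. Consequently every secret vehicle flies.

Let $S_{gj}$ be the sum of $x_{uj}$ over group $g$. The secret load on edge $(a,j)$ is $(Gn_0+(HS)_{aj})/2$. If $y_{aj}$ probes fly on that edge, then

$$T_{aj}=2(\ell-y_{aj})-\Delta-Gn_0$$

is within $\Delta$ of $(HS)_{aj}$. As in Dwork and Yekhanin (2008), put $\hat S=H^\top T/G$. Orthogonality gives $\sum_g(\hat S_{gj}-S_{gj})^2\le\Delta^2$ for each $j$.

Let $f_{gj}$ be $\hat S_{gj}/n_0$ clipped to $[-1,1]$, and let $\bar x_{gj}=S_{gj}/n_0$. The array $f$ depends only on the probes' assignments. It is therefore $(\varepsilon,\delta)$-differentially private in the secret vectors. Allowing for failure with probability $1/24$,

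$$\frac1{Gd}\sum_{g,j}\mathbb E|f_{gj}-\bar x_{gj}|\le\frac{\Delta}{n_0\sqrt G}+\frac1{12}.\tag{4}$$

**Private estimates are inaccurate.** We use the fingerprinting calculation in the form of Bun, Steinke and Ullman (2017). Draw the $\phi_{gj}$ independently and uniformly from $[-1,1]$. Given $\phi$, draw the $x_{uj}$ independently, with mean $\phi_{gj}$ for $u$ in group $g$.

Fix a group and omit its index. Differentiating the product law and then integrating by parts gives

$$\mathbb E\Big[f_j\sum_u(x_{uj}-\phi_j)\Big]=\mathbb E\Big[(1-\phi_j^2)\,\partial_{\phi_j}\mathbb E[f_j\mid\phi]\Big]=2\,\mathbb E[\phi_jf_j]\ge\frac23-2\,\mathbb E|f_j-\bar x_j|.\tag{5}$$

The last step uses $\mathbb E[\phi_j\bar x_j]=1/3$.

Put $Z_u=\sum_jf_j(x_{uj}-\phi_j)$. Define $Z_u'$ in the same way, but with $f$ computed after replacing the input of $u$ by the all-ones vector. Given $\phi$, that version of $f$ is independent of $x_u$. Hence $\mathbb EZ_u'=0$ and $\mathbb E(Z_u')^2\le d$.

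Both variables are bounded by $2d$ in absolute value. Apply privacy to their positive and negative parts, conditionally on the data and $\phi$. This gives

$$\mathbb EZ_u\le\tfrac12(e^\varepsilon-e^{-\varepsilon})\,\mathbb E|Z_u'|+4d\delta\le3\varepsilon\sqrt d .$$

The sum of (5) over $j$ is thus at most $3n_0\varepsilon\sqrt d\le d/3$. So the average of $\mathbb E|f_j-\bar x_j|$ over $j$ is at least $1/6$, in every group. Comparing with (4),

$$\Delta\ge n_0\sqrt G/12\ge\sqrt{n_0\ell}/24 .$$

Finally, $n_0\ge\min\{\sqrt d/(18\varepsilon),\ \ell/3\}$ and $24\sqrt{18}<102$. ∎

### A.6 Proof of Theorem 6.2

**The market.** All vehicles have $\kappa=0$ and strict preferences, with $\varnothing$ last. Each therefore takes the first affordable route on its list. A base budget $w$ means an actual budget in $[w,w+1]$.

There are $d$ disjoint gadgets. Each has seven edges: $a_{\alpha j}$ for a side $\alpha\in\{0,1\}$ and $j\in\{1,2\}$, a gate $g$, and two edges $f_{30}$ and $f_{60}$. Each gadget contains the following vehicles, where $w$ ranges over $\{30,60\}$.

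| Vehicles | Number | Base budget | Preference list |
|---|---|---|---|
| Anchors of each $a_{\alpha j}$ | $14z$ | $10$ | $\{a_{\alpha j}\}$ |
| Anchors of each $f_w$ | $26z$ | $w-1$ | $\{f_w\}$ |
| Fillers | $12z$ | $60$ | $\{g\}$ |
| Switches, for each $\alpha,j,w$ | $3z$ | $w$ | $\{a_{\alpha j},f_w\}\succ\{a_{\alpha1},a_{\alpha2},g\}$ |

The $6z$ switches with a given $(\alpha,j)$ form a *team*. A switch is *on* if it takes its second route.

In addition, there are $12z$ secret vehicles with base budget $15$, which share a string $x\in\{0,1\}^d$. Their $k$-th choice is $\{a_{x_k1},a_{x_k2}\}$ in gadget $k$. Thus $|\Theta|=2^d+O(d)$ and $n=O(dz)$.

**Prices.** Fix a $\Delta$-competitive equilibrium with $\Delta<z$. Every priced edge has load greater than $24z$.

(a) Not all anchors of $f_w$ fit, so its price exceeds $w-1$. At most $12z$ switches use it, so some anchor buys it, and its price is at most $w$. Hence a switch in team $(\alpha,j)$ takes its first route if $a_{\alpha j}$ is free. It cannot afford that route if $a_{\alpha j}$ costs at least $2$.

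(b) Let $\lambda\le24z$ be the non-anchor load on $a_{\alpha j}$. If this edge is priced, then some anchor buys it, so its price is always at most $11$. If $\lambda\ge12z$, not all anchors fit, so the price exceeds $10$. If $\lambda\le10z$, the total load is at most $24z$, so the price is $0$.

(c) The fillers and the budget-60 switches number $24z$ in total. If $g$ is priced, some budget-30 switch must therefore use it. So $g$ costs at most $31$. Hence all fillers fly, and budget-60 switches can always afford their second route, which costs at most $53$.

**Locked gadgets.** Consider gadget $k$, and write $\alpha=x_k$ and $\alpha'=1-\alpha$. Call the gadget *locked* if $a_{\alpha1}$ and $a_{\alpha2}$ both cost at least $2$. We claim that in a locked gadget all side-$\alpha$ switches are on, no side-$\alpha'$ switch is on, and both of these edges cost more than $10$.

By (a) and (c), the $6z$ budget-60 switches of side $\alpha$ are on. Together with the fillers, they leave room on $g$ for at most $7z$ switches of side $\alpha'$. So one team of that side, say $(\alpha',1)$, has at most $3.5z$ members on.

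Secret vehicles never use side $\alpha'$. The non-anchor load on $a_{\alpha'2}$ is therefore at most $6z+3.5z$. By (b) this edge is free, and by (a) no member of team $(\alpha',2)$ is on. The non-anchor load on $a_{\alpha'1}$ is then at most $6z$. So that edge is also free, and no member of team $(\alpha',1)$ is on.

The gate now carries at most $24z$ vehicles, so it is free. The second route of side $\alpha$ costs at most $22$, and all $12z$ switches of that side are on. By (b), both edges cost more than $10$. This proves the claim.

**Every gadget is locked.** The secret route in a locked gadget costs more than $20$ and is unaffordable. In an unlocked gadget it costs less than $2+11$ and is affordable.

If some gadget were unlocked, all $12z$ secret vehicles would choose the first such gadget. By (b), both edges of their route would then cost more than $10$, a contradiction. So every gadget is locked, and the switches' assignments determine $x$.

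**Privacy.** We finish with a packing argument (Hardt and Talwar, 2010). Let $\hat x$ be the string decoded from the switches' assignments. It is $(\varepsilon,0)$-differentially private in the secret vehicles' types, and $\Pr_x[\hat x=x]\ge\frac12$ for every $x$.

The profile for $x$ differs from the profile for the all-zero string in at most $12z$ types. Therefore

$$1\ge\sum_{x\in\{0,1\}^d}\Pr\nolimits_{0}[\hat x=x]\ge2^{d-1}e^{-12z\varepsilon}.$$

Hence $\ell=25z\ge\frac{25\ln2}{12}\cdot\frac{d-1}{\varepsilon}\ge\frac{d-1}{\varepsilon}$. ∎
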